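# Multichannel Frequency Estimation near the Information-Theoretic Rate from Polylogarithmically Many Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating $K$ frequencies and their amplitudes from $L$ channels takes at least $K(1+\frac1{2L})$ samples per channel. On general sampling patterns, subspace methods approach this rate but require $L\ge K$. We show that, for independent Gaussian amplitudes of power at most one, a slightly enlarged signal subspace can be learned from polylogarithmically many channels. Given any subset of $N$ equispaced samples, any frequencies and a tolerance $\sigma$ no smaller than the Gaussian noise level, an online algorithm finds with high probability at most $(1+\epsilon)K$ sinusoids that reproduce every source on the observed samples up to error $O(K\sigma/\epsilon)$. It uses $O(\epsilon^{-2}\log^3\frac{N}{\epsilon\sigma})$ channels and time polynomial in $N$, $1/\epsilon$ and $1/\sigma$. No separation or incoherence is assumed. We then consider noiseless data with random samples, uniformly random frequencies and polynomial dynamic range. If $K$, $N/K$ and $L$ exceed a polynomial in $\epsilon^{-1}\log N$, a weighted atomic norm program is exact with $(1+\epsilon)K$ samples per channel. For such frequencies the unweighted program needs $(2-o(1))K$ samples, however many channels are available.

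## I. Introduction

In multichannel frequency estimation, several signals are superpositions of the same few sinusoids. With $\mathbf a(f)=[e^{i2\pi tf}]_{t=0}^{N-1}$, the full $N\times L$ data matrix is
$$\mathbf Y^o=\sum_{k=1}^K\mathbf a(f_k)\mathbf s_k,\qquad \mathbf s_k=[s_{k1},\dots,s_{kL}].\tag{1}$$
Only the $M$ rows in a set $\Omega\subset\{0,\dots,N-1\}$ are observed. In array processing, $\Omega$ lists the antenna positions and each channel is a snapshot. We adopt the usual model of uncorrelated sources with unknown powers:
$$s_{kl}\sim\mathcal{CN}(0,p_k)\ \text{ independently},\qquad 0<p_k\le1.\tag{2}$$

Yang, Tang, Eldar and Xie [1] proved that atomic norm minimization recovers separated frequencies from order $K(\log K)(1+\frac1L\log N)+\log^2N$ random rows. They compared this with the necessary condition
$$M\ge K\Big(1+\frac1{2L}\Big),\tag{3}$$
obtained by counting the unknown frequencies and amplitudes. According to (3), a small number of channels might allow $M$ to be almost $K$.

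MUSIC [2] does operate with $M$ close to $K$. However, it takes the signal subspace from the column span of the data, and so it needs $L\ge K$. Our main result shows that a subspace of almost the same dimension can be computed from far fewer channels, on every array.

**Theorem 1.** *Let $\Omega$ be any set of size $M\ge K$, let $f_1,\dots,f_K$ be any frequencies, and let $\epsilon,\sigma,\delta\in(0,1)$. Assume (2). We observe $\mathbf Y^o_\Omega$ plus independent noise whose columns are i.i.d. $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_0)$, where $\boldsymbol\Sigma_0\preceq\sigma^2\mathbf I$ is unknown and may be zero. There is a numerical constant $C$ such that, if*
$$L\ge\frac C{\epsilon^2}\Big(\log\frac{2N}{\epsilon\sigma\delta}\Big)^2\log\frac{2M}K,\tag{4}$$
*then with probability at least $1-\delta$ the algorithm of Section III returns a subspace $W\subset\mathbb C^M$ and a frequency set $\widehat{\mathcal T}$ with*
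$$|\widehat{\mathcal T}|\le\dim W\le(1+\epsilon)K$$
*and, for every $k$,*
$$\sqrt{p_k}\,\operatorname{dist}\big(\mathbf a_\Omega(f_k),W\big)\le C\sigma/\epsilon,\tag{5}$$
$$\sqrt{p_k}\,\operatorname{dist}\big(\mathbf a_\Omega(f_k),\operatorname{span}\{\mathbf a_\Omega(f):f\in\widehat{\mathcal T}\}\big)\le CK\sigma/\epsilon.\tag{6}$$
*The running time is polynomial in $N$, $L$ and $1/\sigma$.*

The data span at most $L$ dimensions, yet all $K$ sources are captured. The theorem also gives a denoiser. Take $\epsilon=1/2$ and project a further channel onto $W$. By (5), the mean squared error on $\Omega$ is $O(K\sigma^2)$, the order attained in white noise by least squares with known frequencies.

An arbitrary array may be ambiguous, so Theorem 1 cannot assert that $\widehat{\mathcal T}$ contains the true frequencies. For typical arrays and frequencies it leads to exact estimation.

**Theorem 2.** *For each $\gamma\ge0$ there is a constant $C$ with the following property. Let $\epsilon\in(0,1)$ and $\Gamma=C\epsilon^{-4}\log^{25}N$, and suppose $\Gamma\le K\le N/\Gamma$. Let the frequencies be independent and uniform on the circle, and let $\Omega$ be an independent uniformly random set of size $M$. Assume (2) with $p_k\ge N^{-\gamma}$, and no noise. If*
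$$M\ge(1+\epsilon)K\qquad\text{and}\qquad L\ge\Gamma,\tag{7}$$
*then with probability at least $1-C/N$ the weighted atomic norm problem (11) has a unique solution, whose frequencies are exactly $\mathcal T=\{f_k\}$. Least squares then gives $\mathbf Y^o$. The weight is computed from the data in time $N^{C}$.*

By (3), the leading constant one in (7) is optimal. Some condition on the frequencies is unavoidable. If $f_k=k/K$, then $\Omega$ must meet every residue class modulo $K$, which for large $N$ takes order $K\log K$ random samples. The weight is also needed.

**Proposition 1.** *Assume (2) and independent uniform frequencies, and let $\epsilon\in(0,1)$. For every $L$ and every $\Omega$ with $M+1\le(2-\epsilon)K$, the true decomposition solves the unweighted atomic norm problem with probability at most $288/(\epsilon^4K)$.*

The proof of Theorem 1 works for any finite dictionary. This gives a result for joint sparse recovery, including frequencies on a known grid.

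**Corollary 1.** *Let $\mathbf B\in\mathbb C^{M\times G}$ have unit columns and let $\mathbf Y=\mathbf B\mathbf X$, where $\mathbf X$ has $K$ nonzero rows obeying (2) with $p_k\ge p_{\min}$. Let $1\le r\le K$. Suppose that every set of at most $K+r$ columns containing the active ones has smallest singular value at least $1/\kappa$. Given these parameters, $\mathbf X$ can be recovered exactly with probability at least $1-\delta$, in a number of operations polynomial in $G,M,L$, provided that*
$$L\ge C\Big(\frac Kr\Big)^2\Big(\log\frac{2GM\kappa}{p_{\min}\delta}\Big)^2\log\frac{2M}K.$$

Both the conditioning and the dynamic range enter only logarithmically.

Section II reviews related work, and Section III describes the algorithms. Sections IV and V prove the two theorems, and Section VI concludes. The Appendix contains the remaining proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_{\min}(\mathbf B)=\min_{\|\mathbf x\|=1}\|\mathbf B\mathbf x\|$. A set in a subscript selects rows. Distances between frequencies are taken modulo one. We put $\mathbf A=[\mathbf a(f_k)]_{k\le K}$ and $\mathbf A'=[\mathbf a'(f_k)]_{k\le K}$. The number $K$ is known, running times count arithmetic and standard matrix operations, and the constant $C$ may change between occurrences.

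## II. Prior Art

Guarantees for atomic norm methods were established in [3], [4] and extended to multiple channels in [1], [5]. Noise robustness under random sampling is studied in [6]. These results assume separated frequencies, and the compressive ones need $K$ times a logarithmic factor of random samples.

For finite dictionaries, MUSIC recovers the support under a linear independence condition when the data have rank $K$ [7], [8]. When $L<K$, the methods of [9], [10] find the missing part by greedy selection, with guarantees for Gaussian matrices or under restricted isometry conditions. The average-case analyses [11], [12] also need weakly correlated columns. Spatial smoothing [13] replaces missing channels by shift invariance, which a general array lacks.

Exhaustive search avoids these restrictions [14] but is not efficient. For one worst-case vector and a general dictionary, even a crude approximation of the sparsest representation is hard under standard complexity assumptions [15]. To our knowledge, Corollary 1 is the first polynomial-time guarantee for general dictionaries in which the number of channels is polylogarithmic in both the dimension and the condition number.

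The closest analog of Theorem 2 and Proposition 1 concerns Gaussian measurement matrices. There, message passing with James–Stein shrinkage approaches the counting bound for large blocks, whereas block soft thresholding does not [16].

Covariance methods can locate more sources than sensors [17]–[19]. In that regime the amplitudes are not identifiable, so (3) is not contradicted. Their error bounds depend on the co-array and decrease polynomially in $L$. For noiseless data and fixed $\epsilon$, Theorem 1 permits an error that decreases exponentially in $\sqrt L$.

Our update is a damped, one-channel version of the fixed-point rule of sparse Bayesian learning [20], [21]. The guarantees in [22] for that method concern the global maximizer of its likelihood, under conditions on the dictionary. Our analysis combines the multiplicative weights argument [23] with a log-determinant potential, which is also used in robust subspace recovery [24]. We further use barycentric spanners [25] and the matrix pencil method [26]. Sharpening the atomic norm with data-dependent weights is due to [27], [28].

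## III. Subspace Learning and Weighted Atomic Norm Minimization

We first describe the algorithm for a dictionary of unit vectors $\mathbf b_1,\dots,\mathbf b_G\in\mathbb C^M$ and data columns $\mathbf y_1,\mathbf y_2,\dots$. Set
$$\alpha=\frac\epsilon{100},\quad\lambda=\frac{\sigma^2}\alpha,\quad\nu_{\min}=\frac{\sigma^2}G,\quad\nu_{\max}=\frac4\alpha,\quad\Lambda=C_0\log\frac{2GM}{\epsilon\sigma\delta},$$
$$\eta=\frac\alpha{10\Lambda},\qquad T=\Big\lceil\frac\Lambda{\alpha\eta}\Big\rceil,\qquad L_0=T\Big(1+\Big\lceil\log_2\frac MK\Big\rceil\Big).$$
The numerical constant $C_0$ is chosen large enough that
$$\Lambda\ge\log\frac{\nu_{\max}}{\nu_{\min}},\qquad\Lambda\ge1+\log\Big(1+\frac{G\nu_{\max}}\lambda\Big),\qquad(K+1)L_0e^{-\Lambda}\le\delta.\tag{8}$$

Start from $\nu_{j1}=\nu_{\max}$ for all $j$. For $l=1,\dots,L_0$, compute
$$\mathbf R_l=\lambda\mathbf I+\sum_j\nu_{jl}\mathbf b_j\mathbf b_j^H,\qquad g_{jl}=\frac{|\mathbf b_j^H\mathbf R_l^{-1}\mathbf y_l|^2}{\mathbf b_j^H\mathbf R_l^{-1}\mathbf b_j},$$
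$$\nu_{j,l+1}=e^{-\eta}\nu_{jl}(1+\eta g_{jl})\quad\text{clipped to }[\nu_{\min},\nu_{\max}].\tag{9}$$
We call $d_l=\operatorname{tr}(\mathbf I-\lambda\mathbf R_l^{-1})$ the *effective dimension*. A *window* is a set of $T$ consecutive steps. Choose the window with the smallest average of $d_l$, and average $\lambda\mathbf R_l^{-1}$ over it to obtain a matrix $\boldsymbol\Pi$. The output $W$ is the span of the eigenvectors of $\boldsymbol\Pi$ with eigenvalue at most $\alpha$.

For sinusoids, take $G=\lceil\pi N\sqrt M/\sigma\rceil$ and $\mathbf b_j=\mathbf a_\Omega(j/G)/\sqrt M$. Divide the data by $\sqrt M$, and run the algorithm with $\sigma/\sqrt M$ in place of $\sigma$. Rounding any $f$ to this grid changes $\mathbf a_\Omega(f)$ by at most $\sigma$.

To obtain frequencies we use a *spanner* [25]. For a finite family of rank $d$, this is a subfamily of $d$ vectors that represents every member with coefficients of modulus at most 2. One starts from a greedily chosen basis and exchanges a vector whenever this doubles the volume, which ends after $O(d\log d)$ exchanges. Put
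$$\theta=\frac{105\sigma}\epsilon,\qquad c_j=\min\Big\{1,\frac\theta{\operatorname{dist}(\mathbf a_\Omega(j/G),W)}\Big\}.\tag{10}$$
Let $\mathbf P$ be the orthogonal projector onto $W$. Then $\widehat{\mathcal T}$ consists of the grid points in a spanner of $\{c_j\mathbf P\mathbf a_\Omega(j/G)\}$.

The estimator of Theorem 2 uses the first $\lceil\Gamma\rceil$ channels and parameters $r,\zeta,\Delta$ fixed in Section V. Let $n=\lfloor N/8\rfloor$, and let $\mathcal J$ be a set of $2n$ consecutive indices in $[N/4,3N/4]$.

1. Compute $W$ with $\epsilon$ replaced by $r/(2K)$ and $\delta=1/N$. Choose $\sigma\le\zeta/2$ so that (5) gives $\operatorname{dist}(\mathbf a_\Omega(f_k),W)\le\zeta/2$. Let $\mathcal C$ be the set of grid points $f$ with $\operatorname{dist}(\mathbf a_\Omega(f),W)\le\zeta$.
2. Let $\mathbf y^o$ be the first column of $\mathbf Y^o$. Minimize $\|\sum_{f\in\mathcal C}h_f\mathbf a_\Omega(f)-\mathbf y^o_\Omega\|+\zeta\|\mathbf h\|_1$ to within a factor of two, and put $\tilde{\mathbf y}=\sum_{f\in\mathcal C}h_f\mathbf a(f)$.
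3. Apply the matrix pencil method to $\tilde{\mathbf y}_{\mathcal J}$ to obtain pilot estimates $\hat f_1,\dots,\hat f_K$.
4. With $w(f)^2=1+\Delta^{-1}\min_k\sin^2\pi(f-\hat f_k)$, solve
$$\min_{\{\tilde f_j,\tilde{\mathbf s}_j\}}\sum_jw(\tilde f_j)\|\tilde{\mathbf s}_j\|\quad\text{subject to}\quad\sum_j\mathbf a_\Omega(\tilde f_j)\tilde{\mathbf s}_j=\mathbf Y^o_\Omega.\tag{11}$$

The frequencies in (11) range over the whole circle. Since $w^2$ is a minimum of $K$ trigonometric polynomials, (11) can be written as in [27] as a semidefinite program with $K$ Toeplitz blocks. The unweighted problem has $w\equiv1$.

## IV. Proof of Theorem 1

### A. Reduction to a Finite Dictionary

**Proposition 2.** *Let $K\le M$, and let $\mathbf y_1,\dots,\mathbf y_{L_0}$ be i.i.d. $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$, where*
$$\boldsymbol\Sigma=\sum_{k=1}^Kp_k\mathbf u_k\mathbf u_k^H+\boldsymbol\Sigma_0,\qquad0<p_k\le1,\qquad\mathbf 0\preceq\boldsymbol\Sigma_0\preceq\sigma^2\mathbf I.$$
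*Suppose each $\mathbf u_k$ is within distance $\sigma$ of some $\mathbf b_j$. Then, with probability at least $1-\delta$, we have $\dim W\le(1+\epsilon)K$ and $\sqrt{p_k}\operatorname{dist}(\mathbf u_k,W)\le104\sigma/\epsilon$ for all $k$.*

Define the *whitened power* of source $k$ at step $l$ by
$$\rho_{kl}=p_k\mathbf u_k^H\mathbf R_l^{-1}\mathbf u_k.$$
The logarithm of the weight nearest to source $k$ drifts upward at rate at least about $\eta(\rho_{kl}-1)$. The weight is bounded, so $\rho_{kl}$ cannot average much more than one. Meanwhile, $\log\det\mathbf R_l$ drifts upward at rate at most about $\eta(\sum_k\rho_{kl}-d_l)$. It is bounded below, so $d_l$ cannot average much more than $K$.

The next two lemmas make this precise. Conditional statements refer to conditioning on $\mathbf y_1,\dots,\mathbf y_{l-1}$, which determine $\mathbf R_l$.

### B. Analysis of the Whitened Powers

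**Lemma 1.** *With probability at least $1-KL_0e^{-\Lambda}$, we have $\rho_{kl}\le10\Lambda$ for all $k,l$, and for each $k$ the average of $\rho_{kl}$ over every window is at most $1+8\alpha$.*

*Proof.* Fix $k$ and a dictionary vector $\mathbf b$ with $\|\mathbf u_k-\mathbf b\|\le\sigma$. Write $\rho_l,\nu_l,g_l$ for the associated quantities. We use three facts.

First, (9) gives $\mathbf R_{l+1}\succeq e^{-\eta}\mathbf R_l$, and hence
$$\rho_{l+1}\le e^\eta\rho_l.\tag{12}$$

Second, $\mathbf b^H\mathbf R_l^{-1}\mathbf b\le1/\nu_l$ and $\mathbf R_l\succeq\lambda\mathbf I$ give $\rho_l\le2/\nu_l+2\alpha$. Thus
$$\nu_l\ge\nu_{\max}/2\quad\Longrightarrow\quad\rho_l\le3\alpha.\tag{13}$$

Third, $g_l$ is conditionally exponential, with mean
$$\bar g_l\ge p_k\frac{|\mathbf b^H\mathbf R_l^{-1}\mathbf u_k|^2}{\mathbf b^H\mathbf R_l^{-1}\mathbf b}\ge\rho_l-\frac{\|\mathbf u_k-\mathbf b\|^2}\lambda\ge\rho_l-\alpha.\tag{14}$$
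The middle inequality follows from Pythagoras' theorem in the inner product defined by $\mathbf R_l^{-1}$.

Write $g_l=\bar g_l\xi_l$, with $\xi_l$ conditionally a standard exponential variable. Put
$$x_l=\eta\min\{(\rho_l-3\alpha)_+,10\Lambda\}\le\alpha,\qquad X_l=\log\big(1+\min\{x_l\xi_l,1\}\big).$$
Then
$$\log\nu_{l+1}\ge\log\nu_l-\eta+X_l.\tag{15}$$
This is immediate if $x_l=0$. Otherwise (13) gives $\nu_le^{X_l}\le\nu_{\max}$, and (14) gives $e^{X_l}\le1+\eta g_l$, which together prove (15).

For $z\ge0$ we have $(1+\min\{z,1\})^{-1}\le1-z+z^2$. The conditional mean of $e^{-X_l}$ is therefore at most
$$1-x_l+2x_l^2\le e^{-(1-2\alpha)x_l}.$$
For each starting step $s$, the process $\exp\sum_{l=s}^{t-1}[(1-2\alpha)x_l-X_l]$ is thus a supermartingale in $t$. It ever exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$. Take a union bound over $s$ and $k$, sum (15), and use (8). We obtain, for all $s<t$,
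$$(1-2\alpha)\sum_{l=s}^{t-1}x_l\le\eta(t-s)+2\Lambda.\tag{16}$$

Suppose that $\rho_t>10\Lambda$ for some $t$. By (12), $\rho_l\ge10\Lambda/3$ whenever $0\le t-l\le\lceil1/\eta\rceil$. Since $\rho_1\le3\alpha$, at least $\lceil1/\eta\rceil$ steps precede $t$. Applying (16) to the last $\lceil1/\eta\rceil$ of them gives
$$(1-2\alpha)(10\Lambda/3-3\alpha)\le1+2\Lambda,$$
which is false for $\alpha\le1/100$ and $\Lambda\ge1$.

Hence $\rho_l\le10\Lambda$ and $x_l\ge\eta(\rho_l-3\alpha)$ throughout. Since $\eta T\ge\Lambda/\alpha$, (16) bounds each window average by $3\alpha+\frac{1+2\alpha}{1-2\alpha}\le1+8\alpha$. ∎

### C. Analysis of the Effective Dimension

Let $\bar d_s$ be the average of $d_l$ over the window starting at $s$.

**Lemma 2.** *On the event of Lemma 1, outside a further event of probability at most $L_0e^{-\Lambda}$, every window satisfies*
$$\bar d_s\le(1+15\alpha)K+2\alpha d_s.\tag{17}$$

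*Proof.* Let $D_l=\log\det(\mathbf R_l/\lambda)$. The eigenvalues of $\mathbf R_l/\lambda$ have the form $1+x$ with $0\le x\le G\nu_{\max}/\lambda$. The inequality $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ and (8) give
$$0\le D_l\le\Lambda d_l.\tag{18}$$

By (9),
$$\nu_{j,l+1}-\nu_{jl}\le\eta\big[-(1-\alpha)\nu_{jl}+\nu_{jl}g_{jl}+\nu_{\min}\big].$$
Also $d_l=\sum_j\nu_{jl}\mathbf b_j^H\mathbf R_l^{-1}\mathbf b_j$ and $G\nu_{\min}/\lambda=\alpha$. Concavity of $\log\det$ now yields
$$D_{l+1}-D_l\le\eta\big[-(1-\alpha)d_l+q_l+\alpha\big],\tag{19}$$
where
$$q_l=\mathbf y_l^H\mathbf Z_l\mathbf y_l,\qquad\mathbf Z_l=\mathbf R_l^{-1}(\mathbf R_l-\lambda\mathbf I)\mathbf R_l^{-1}.$$

Conditionally, $q_l$ is a sum of independent exponential variables whose means are the eigenvalues of $\mathbf Z_l^{1/2}\boldsymbol\Sigma\mathbf Z_l^{1/2}$. We have $\mathbf Z_l\preceq\mathbf R_l^{-1}$ and $\operatorname{tr}\mathbf Z_l\le d_l/\lambda$. Hence each mean is at most $\sum_k\rho_{kl}+\alpha$, and their sum satisfies
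$$\bar q_l\le\sum_k\rho_{kl}+\alpha d_l.$$

Consider the steps at which $\max_k\rho_{kl}\le10\Lambda$, a condition determined by the past. At these steps each mean is at most $2\alpha K/\eta$. Since $(1-x)^{-1}\le e^{x/(1-x)}$, the variable
$$\exp\Big[\frac\eta K\Big(q_l-\frac{\bar q_l}{1-2\alpha}\Big)\Big]$$
has conditional mean at most one. Multiply over these steps in a window and apply Markov's inequality. On the event of Lemma 1 all steps qualify. Except with probability $e^{-\Lambda}$ per window, we therefore have
$$\frac1T\sum_lq_l\le\frac{(1+8\alpha)K+\alpha\bar d_s}{1-2\alpha}+\alpha K.$$

Summing (19) over the window and using (18) gives
$$(1-\alpha)\bar d_s\le\alpha d_s+\frac{(1+8\alpha)K+\alpha\bar d_s}{1-2\alpha}+2\alpha K.$$
For $\alpha\le1/100$ this implies (17). ∎

### D. Completion of the Proof

By (8), both lemmas hold with probability at least $1-\delta$. If $d_s\ge4K$, then (17) gives $\bar d_s\le d_s/2$, so the effective dimension halves somewhere in that window. Starting from $d_1\le M$, at most $\lceil\log_2(M/K)\rceil$ repetitions reach a step with $d_s<4K$. Its window ends by $L_0$ and has $\bar d_s\le(1+23\alpha)K$.

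The selected window is at least as good. Since $\mathbf 0\preceq\boldsymbol\Pi\preceq\mathbf I$,
$$(1-\alpha)\dim W\le\operatorname{tr}(\mathbf I-\boldsymbol\Pi)\le(1+23\alpha)K.$$
Lemma 1 gives
$$\alpha\,p_k\operatorname{dist}(\mathbf u_k,W)^2\le p_k\mathbf u_k^H\boldsymbol\Pi\mathbf u_k\le(1+8\alpha)\lambda.$$
This proves Proposition 2. Applying it to the grid of Section III gives (5) under (4).

For (6), let $j$ index the grid point nearest to $f_k$. Then $c_j\ge\sqrt{p_k}$ by (10). Every vector $c_i\mathbf a_\Omega(i/G)$ is within $\theta$ of $W$. Express $c_j\mathbf P\mathbf a_\Omega(j/G)$ through the spanner and remove $\mathbf P$ from both sides. The resulting error is at most $(1+2\dim W)\theta$. Multiplying by $\sqrt{p_k}/c_j\le1$ and adding the rounding error $\sigma$ proves (6).

Finally, each step of (9) costs $O(GM^2+M^3)$ operations. ∎

## V. Proof of Theorem 2

### A. Useful Lemmas

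We work under the assumptions of Theorem 2, with $L=\lceil\Gamma\rceil\le N$. Exponents in $N^{O(1)}$ depend only on $\gamma$; in particular, they do not depend on $\zeta$ or $\Delta$. Each lemma below holds with probability $1-O(1/N)$, as does the bound $N^{-O(1)}\le|s_{kl}|\le N$ for all $k,l$.

**Lemma 3.** *The frequencies are separated by at least $N^{-3}$. The matrix $\mathbf A_n$ of the first $n$ rows of $\mathbf A$ and the matrix $[\mathbf A_{\mathcal J},\mathbf A'_{\mathcal J}]$ both have $\sigma_{\min}\ge N^{-O(1)}$.*

The next lemma says that extra frequencies cause no ambiguity, even when they depend on the data.

**Lemma 4.** *Fix $\mu\ge1$ and put $\zeta=N^{-\mu}$. There is $c_\mu>0$ such that the following holds with $r=\lfloor c_\mu\epsilon^2K/\log^{11}N\rfloor$, provided the constant in $\Gamma$ is large enough in terms of $\mu$. Every vector*
$$\mathbf z=\sum_{f\in\mathcal T\cup\mathcal F}h_f\mathbf a(f)\quad\text{with}\quad|\mathcal F|\le r,\quad\|\mathbf h\|_1\le1,\quad\|\mathbf z_\Omega\|_\infty\le\zeta$$
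*satisfies $\|\mathbf z_{\mathcal J}\|\le N^{O(1)}\zeta^{3/4}$.*

**Lemma 5.** *Let $\mathbf S=[s_{kl}]$. The real-linear map*
$$\mathcal L(\mathbf X,\boldsymbol\vartheta)=\mathbf A_\Omega\mathbf X+\mathbf A'_\Omega\operatorname{diag}(\boldsymbol\vartheta)\mathbf S,\qquad\mathbf X\in\mathbb C^{K\times L},\quad\boldsymbol\vartheta\in\mathbb R^K,$$
*has smallest singular value at least $N^{-O(1)}$. In particular, so does $\mathbf A_\Omega$.*

The proofs are in Appendices A–C.

### B. Analysis of the Pilot Estimates

Let $\zeta=N^{-\mu}$ with $\mu$ large, and take $r$ from Lemma 4. Step 1 uses $\sigma=\zeta N^{-O(1)}$ and needs $O_\mu((K/r)^2\log^3N)$ channels, which $\Gamma$ supplies. By Theorem 1, with probability at least $1-1/N$, we have $\dim W\le K+r/2$ and $\mathcal C$ contains the grid point nearest to each $f_k$. Comparison with the rounded true decomposition shows that Step 2 gives
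$$\|\mathbf h\|_1\le N^{O(1)},\qquad\|(\tilde{\mathbf y}-\mathbf y^o)_\Omega\|\le N^{O(1)}\zeta.\tag{20}$$

By Lemma 5, $\sigma_{\min}(\mathbf P\mathbf A_\Omega)\ge N^{-O(1)}$. The quotient of $W$ by the range of $\mathbf P\mathbf A_\Omega$ thus has dimension at most $r/2\le r-1$. Let $\mathcal F\subset\mathcal C$ index a spanner of the images of $\{\mathbf P\mathbf a_\Omega(f)\}_{f\in\mathcal C}$ in this quotient. For each $f\in\mathcal C$ there is then a vector
$$\mathbf e_f=\mathbf a(f)-\sum_{f'\in\mathcal F}\beta_{f'}\mathbf a(f')-\mathbf A\mathbf c$$
with $|\beta_{f'}|\le2$, $\|\mathbf c\|\le N^{O(1)}$ and $\mathbf P(\mathbf e_f)_\Omega=\mathbf 0$. On $\Omega$, all its sinusoids are within $\zeta$ of $W$. Hence $\|(\mathbf e_f)_\Omega\|\le N^{O(1)}\zeta$.

Each $\mathbf e_f$ has at most $r$ frequencies outside $\mathcal T$. So does $\tilde{\mathbf y}-\mathbf y^o-\sum_fh_f\mathbf e_f$, which by (20) also has coefficients of size $N^{O(1)}$ and norm at most $N^{O(1)}\zeta$ on $\Omega$. After division by a common factor $N^{O(1)}$, Lemma 4 applies to all these vectors. Adding the resulting bounds gives
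$$\|(\tilde{\mathbf y}-\mathbf y^o)_{\mathcal J}\|\le N^{O(1)}\zeta^{3/4}.\tag{21}$$

Let $t_0=\min\mathcal J$. For $j=0,1$, form the Hankel matrices
$$\mathbf H_j=[y^o_{t_0+j+u+v}]_{u,v=0}^{n-1}=\mathbf A_n\operatorname{diag}\big(s_{k1}e^{i2\pi(t_0+j)f_k}\big)\mathbf A_n^T,$$
and form $\tilde{\mathbf H}_j$ in the same way from $\tilde{\mathbf y}$. Let $\mathbf U_1,\mathbf U_2$ hold the leading $K$ left and right singular vectors of $\tilde{\mathbf H}_0$. Step 3 takes $2\pi\hat f_k$ to be the arguments of the eigenvalues of
$$(\mathbf U_1^H\tilde{\mathbf H}_1\mathbf U_2)(\mathbf U_1^H\tilde{\mathbf H}_0\mathbf U_2)^{-1}.\tag{22}$$

Lemma 3, (21) and Weyl's inequality give $\sigma_{\min}(\mathbf U_1^H\mathbf H_0\mathbf U_2)\ge N^{-O(1)}$. Hence $\mathbf Z=\mathbf U_1^H\mathbf A_n$ has condition number $N^{O(1)}$. Without the tildes, (22) equals $\mathbf Z\operatorname{diag}(e^{i2\pi f_k})\mathbf Z^{-1}$, and the tildes change it by at most $N^{O(1)}\zeta^{3/4}$. Conjugate by $\mathbf Z$ and apply Gershgorin's theorem. The discs are disjoint by Lemma 3, so after relabeling
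$$|\hat f_k-f_k|\le N^{O(1)}\zeta^{3/4}\quad\text{for all }k.\tag{23}$$

### C. Construction of $Q(f)$ and Completion of the Proof

We show that (11) is exact whenever $\max_k|\hat f_k-f_k|\le\Delta$ and $\Delta$ is a sufficiently small fixed power of $1/N$.

Let $\mathcal N_k=\{f:|f-f_k|\le N^{-3}/4\}$ and assume $\Delta\le N^{-3}/8$. On $\mathcal N_k$ the minimum defining $w$ is attained at $k$. Therefore
$$w(f_k)\le2,\qquad|w'(f_k)|\le\pi^2,\qquad(w^2)''\ge1/\Delta\ \text{ on }\mathcal N_k.$$
Outside these intervals, $w^2\ge N^{-6}/(16\Delta)$.

For $\mathbf V\in\mathbb C^{M\times L}$, put $Q(f)=\mathbf a_\Omega(f)^H\mathbf V$. The adjoint of $\mathcal L$ maps $\mathbf V$ to the values $Q(f_k)$ and $\Re(Q'(f_k)\mathbf s_k^H)$. By Lemma 5, there is $\mathbf V$ of norm $N^{O(1)}$ with
$$Q(f_k)=w(f_k)\frac{\mathbf s_k}{\|\mathbf s_k\|},\qquad\Re\big(Q'(f_k)\mathbf s_k^H\big)=w'(f_k)\|\mathbf s_k\|.$$
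Thus $w^2-\|Q\|^2$ and its derivative vanish at each $f_k$.

Both $\|Q\|^2$ and its second derivative are bounded by $N^{O(1)}$, independently of $\Delta$. For a small enough $\Delta=N^{-O(1)}$, the function $w^2-\|Q\|^2$ is strictly convex on each $\mathcal N_k$ and positive elsewhere. Hence $\|Q(f)\|<w(f)$ for $f\notin\mathcal T$.

Every feasible decomposition in (11) now satisfies
$$\sum_jw(\tilde f_j)\|\tilde{\mathbf s}_j\|\ge\sum_j\Re\big(Q(\tilde f_j)\tilde{\mathbf s}_j^H\big)=\Re\operatorname{tr}(\mathbf V^H\mathbf Y^o_\Omega)=\sum_kw(f_k)\|\mathbf s_k\|.$$
Equality forces all its frequencies to lie in $\mathcal T$. Injectivity of $\mathbf A_\Omega$ then determines the amplitudes in every channel.

Finally, choose $\mu$ so that the bound (23) is at most $\Delta$, and then choose the constant in $\Gamma$. ∎

## VI. Conclusion

For independent Gaussian sources, polylogarithmically many channels suffice to compute, on any array, a subspace of dimension at most $(1+\epsilon)K$ that approximately contains every source. Under the random model of Theorem 2, this brings exact convex estimation to the leading constant of the counting bound. Unweighted atomic norm minimization cannot reach that constant.

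We have not matched the second-order term of (3). The excess dimension in Theorem 1 decreases as $L^{-1/2}$ up to logarithms, rather than as $L^{-1}$. The constants and the logarithmic exponent in Theorem 2 are large, and no numerical claim is made for moderate sizes. Correlated sources remain to be treated.

## Appendix

### A. Proof of Lemma 3

The separation fails with probability at most $K^2N^{-3}$. Put $\ell=\lceil6\log_2N\rceil$ and $b=\lfloor n/(4\ell)\rfloor$, so that $b\ge3K$.

Fix $k$, and write $x=f-f_k$ and $x_j=f_j-f_k$. Let
$$I=\{j\ne k:|x_j|<1/(2b)\},\qquad Z=\prod_{j\in I}\frac1{b|x_j|}.$$
Independence gives $\mathbb E Z^{1/2}\le(1+3/b)^K\le e$. Thus $Z\le N^4$ for every $k$, with probability at least $1-e/N$. Each factor of $Z$ is at least 2, so this also gives $|I|\le\ell$.

The polynomial
$$q_k(f)=\Big(\frac1{2b}\sum_{t=0}^{2b-1}e^{i2\pi tx}\Big)^\ell\prod_{j\in I}\frac{e^{i2\pi bx}-e^{i2\pi bx_j}}{1-e^{i2\pi bx_j}}$$
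has degree less than $n$ and modulus at most $N^4$. It equals one at $f_k$, vanishes at $f_j$ for $j\in I$, and has modulus at most $2^{-\ell}N^4\le N^{-2}$ at the other frequencies. The matrix $[q_k(f_j)]$ is therefore within $1/N$ of the identity. Inverting it gives polynomials $\tilde q_k$ of degree less than $n$, with coefficients of size $N^{O(1)}$, that equal one at $f_k$ and zero at the other $f_j$. This proves the bound for $\mathbf A_n$.

The functions $e^{i2\pi t_0f}\tilde q_k(f)^2(c+c'e^{i2\pi f})$, with $t_0=\min\mathcal J$, use only exponents in $\mathcal J$. They have double zeros at all $f_j$ with $j\ne k$. Any bounded value and derivative at $f_k$ can be prescribed with $|c|,|c'|\le N^{O(1)}$. Hence $[\mathbf A_{\mathcal J},\mathbf A'_{\mathcal J}]$ has a left inverse of norm $N^{O(1)}$. ∎

### B. Proof of Lemma 4

We use the restricted isometry property of random Fourier samples [29], [30, Thm. 12.31]. Let $t_1,\dots,t_m$ be i.i.d. uniform in $\mathbb Z_N$, with $m\ge C\log^4N$. With probability at least $1-1/N$, every $\mathbf x\in\mathbb C^N$ with at most $m/(C\log^4N)$ nonzero discrete Fourier coefficients satisfies
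$$\tfrac12\|\mathbf x\|^2\le\frac Nm\sum_{i=1}^m|x_{t_i}|^2\le\tfrac32\|\mathbf x\|^2.\tag{24}$$
Splitting the coefficients into blocks then gives, for any number $s$ of nonzero coefficients,
$$\frac Nm\sum_{i=1}^m|x_{t_i}|^2\le C\Big(1+\frac{s\log^4N}m\Big)\|\mathbf x\|^2.\tag{25}$$

Put $m=\lfloor\epsilon K/2\rfloor$. Generate $\Omega$ by taking a uniform set $\Omega_1$ of size $K+m$, adding independent uniform points $t_1,\dots,t_m$, and completing uniformly to size $M$. By symmetry, $\Omega$ has the required distribution. Let $\beta=c'_\mu\epsilon/\log^{10}N$, with $c'_\mu$ small. The constant $c_\mu$ is chosen after $c'_\mu$.

*Step 1: few small singular values.* Let $m_0$ be the largest number of times a nonzero difference occurs in $\Omega_1$. The pairs with a given difference form two matchings. The probability that $\Omega_1$ contains $j$ pairs of one matching is at most $\binom Nj(2K/N)^{2j}$. A union bound gives
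$$m_0\le C(K^2/N+\log N)$$
with probability $1-O(1/N)$. Fix such an $\Omega_1$.

If $\mathbf P_0$ is a projector of rank $d\ge m$ and $f$ is uniform, then $\|\mathbf P_0\mathbf a_{\Omega_1}(f)\|^2$ has mean $d$. By Parseval and Cauchy–Schwarz, its variance is at most $m_0d$. Call a column of $\mathbf A_{\Omega_1}$ *bad* if its squared distance from the span of the others is less than $m/2$. By Chebyshev's inequality, the expected number of bad columns is at most $4Km_0/m\le r/2$.

The other columns have a pseudoinverse of squared Frobenius norm at most $2K/m$. The number of singular values below $\sqrt{m/(2K)}$ is therefore at most the number of bad columns. By interlacing, the number of such singular values changes by at most one when a column is replaced. McDiarmid's inequality shows that it is at most $r$, except with probability $e^{-r^2/(2K)}\le1/N$.

*Step 2: $\mathbf z$ is small at most indices.* Fix $\Omega_1$ and $\mathcal T$. Let $U$ be the span of the right singular vectors for those small singular values. Let $\mathbf A^+$ be the pseudoinverse of $\mathbf A_{\Omega_1}$ with those values discarded.

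Write $\mathbf z=\mathbf A\mathbf c+\mathbf z'$, where $\mathbf z'$ collects the frequencies outside $\mathcal T$. If $\mathbf c_0$ is the projection of $\mathbf c$ onto $U$, then
$$\mathbf z=\mathbf A(\mathbf c_0-\mathbf A^+\mathbf z'_{\Omega_1})+\mathbf z'+\mathbf A\mathbf A^+\mathbf z_{\Omega_1}.$$
The last term has norm at most $N^{O(1)}\zeta$. The rest is an $N^{O(1)}$-Lipschitz function of at most $5r$ bounded real parameters. So all admissible $\mathbf z$ lie within $\zeta_1=N^{O(1)}\zeta$ of a net that is independent of $t_1,\dots,t_m$ and has at most
$$(N^{O(1)}/\zeta)^{5r}\le e^{\beta m/2}$$
elements.

If a net element exceeds $\zeta+\zeta_1$ in modulus at more than $\beta N$ indices, the points $t_i$ miss all these indices with probability at most $e^{-\beta m}$. By a union bound, except with probability $e^{-\beta m/2}\le1/N$, every admissible $\mathbf z$ satisfies
$$|z_t|\le\zeta+2\zeta_1\quad\text{for all but at most }\beta N\text{ indices }t.\tag{26}$$

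*Step 3: an uncertainty principle.* Let $\psi_t=\zeta^{(2t/N-1)^2}$ and $x_t=\psi_tz_t$. Poisson summation for this Gaussian window gives
$$\Big|\sum_{t=0}^{N-1}\psi_te^{i2\pi tf}\Big|\le CN\zeta\qquad\text{when }|f|\ge\frac{\log(1/\zeta)}N.$$
Associate with each frequency $f$ the Fourier bins $\lfloor Nf\rfloor+j$, where $|j|\le\lceil\mu\log N\rceil+1$. Let $\mathbf u$ be the projection of $\mathbf x$ onto the bins of $\mathcal F$. Let $\mathbf v$ be its projection onto the remaining bins of $\mathcal T$. Then
$$\|\mathbf x-\mathbf u-\mathbf v\|\le CN\zeta.\tag{27}$$

The integers $\lfloor Nf_k\rfloor$ are i.i.d. uniform in $\mathbb Z_N$. Apply (25) to them, with time and frequency exchanged. By (26), $\mathbf x$ is within $N^{O(1)}\zeta$ of a vector with at most $\beta N$ nonzero entries. Summing over the shifts $j$, and using $K/N\le\beta$, gives
$$\|\mathbf v\|\le C_\mu(\beta\log^5N)^{1/2}\|\mathbf x\|+N^{O(1)}\zeta.\tag{28}$$

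Now use the points $t_i$, where $|u_{t_i}+v_{t_i}|\le CN\zeta$. The vector $\mathbf u$ has $O_\mu(r\log N)$ Fourier coefficients, so (24) applies to it. The vector $\mathbf v$ has $O_\mu(K\log N)$ coefficients, and we apply (25). This gives
$$\|\mathbf u\|\le C_\mu(\epsilon^{-1}\log^5N)^{1/2}\|\mathbf v\|+N^{O(1)}\zeta.\tag{29}$$

For small enough $c'_\mu$, (27)–(29) imply $\|\mathbf x\|\le\frac12\|\mathbf x\|+N^{O(1)}\zeta$. Constants depending on $\mu$ have been absorbed using $N\ge\Gamma$. Since $\psi_t\ge\zeta^{1/4}$ on $\mathcal J$, the lemma follows. ∎

### C. Proof of Lemma 5

Use Lemma 4 with a large numerical value of $\mu$, and define $\tau_0$ by $11N^2\tau_0^2=\zeta$. Let $\mathbf z=\mathbf A\mathbf c+\mathbf A'\mathbf c'$, where $\mathbf c'$ is $r$-sparse and $\|\mathbf c\|_1+\|\mathbf c'\|_1=1$. Suppose that $\|\mathbf z_\Omega\|_\infty\le\tau_0$.

Replace each derivative by a difference quotient with step $\tau_0$. This changes each entry by at most $20N^2\tau_0$. After multiplication by $\tau_0/2$, the resulting vector satisfies the hypotheses of Lemma 4. Hence $\|\mathbf z_{\mathcal J}\|\le N^{O(1)}\tau_0^{1/2}$, which contradicts Lemma 3 for large $\mu$.

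It follows that $\sigma_{\min}(\mathbf A_\Omega)\ge N^{-O(1)}$, and that the same bound holds for any $r$ columns of
$$\mathbf D=(\mathbf I-\mathbf A_\Omega\mathbf A_\Omega^\dagger)\mathbf A'_\Omega.$$
It remains to show that $\|\mathbf D\operatorname{diag}(\boldsymbol\vartheta)\mathbf S\|_F\ge N^{-O(1)}$ for all unit vectors $\boldsymbol\vartheta$.

Suppose fewer than $r$ entries of $\boldsymbol\vartheta$ exceed $\tau$ in modulus. The first channel then gives the lower bound $N^{-O(1)}-N^{O(1)}\tau$. This suffices for a suitable $\tau=N^{-O(1)}$.

For any other fixed $\boldsymbol\vartheta$, condition on $\Omega$ and $\mathcal T$. The Gaussian matrix $\mathbf D\operatorname{diag}(\boldsymbol\vartheta)\mathbf S$ has at least $rL\ge K$ independent complex components of variance at least $N^{-O(1)}$. Its norm is at most $2\xi$ with probability at most $(N^{O(1)}\xi)^{2K}$. These $\boldsymbol\vartheta$ have a net of radius $\xi N^{-O(1)}$ and size $(N^{O(1)}/\xi)^K$. A union bound, together with $|s_{kl}|\le N$, gives the lower bound $\xi$ for a small enough $\xi=N^{-O(1)}$. ∎

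### D. Proof of Proposition 1

Let $\boldsymbol\Phi$ have rows $\mathbf s_k/\|\mathbf s_k\|$. If the true decomposition is optimal, duality gives $\mathbf V$ with $\mathbf A_\Omega^H\mathbf V=\boldsymbol\Phi$ and $\|\mathbf a_\Omega(f)^H\mathbf V\|\le1$ for all $f$. Integrating the square over $f$ gives $\|\mathbf V\|_F\le1$.

Put $\tau=\epsilon K/6$ and $\mathbf H=(\mathbf A_\Omega^H\mathbf A_\Omega+\tau\mathbf I)^{-1}$. Success then implies
$$Z:=\operatorname{tr}(\boldsymbol\Phi^H\mathbf H\boldsymbol\Phi)\le\|\mathbf V\|_F^2\le1.$$

Let $\mathbf G=(\mathbf A_\Omega\mathbf A_\Omega^H+\tau\mathbf I)^{-1}$, and define $\mathbf G_k$ likewise with column $k$ deleted. Then
$$H_{kk}^{-1}=\tau+\tau\,\mathbf a_\Omega(f_k)^H\mathbf G_k\mathbf a_\Omega(f_k),$$
$$0\le\operatorname{tr}\mathbf G_k-\operatorname{tr}\mathbf G\le1/\tau,\qquad\tau\operatorname{tr}\mathbf G=M-K+\tau\operatorname{tr}\mathbf H.$$
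Since $\mathbb E\,\mathbf a_\Omega(f_k)\mathbf a_\Omega(f_k)^H=\mathbf I$, Jensen's inequality shows that $z=\mathbb EZ=\mathbb E\operatorname{tr}\mathbf H$ satisfies
$$z\ge\frac K{\tau+1+M-K+\tau z}.$$
If $z\le2$, the denominator is at most $(1-\epsilon/2)K$. In either case, $z\ge1+\epsilon/2$.

Given the frequencies, $Z$ has variance at most $\|\mathbf H\|_F^2/L\le K/\tau^2$. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}\mathbf H)\le K/\tau^2$. By Chebyshev's inequality,
$$\mathbb P(Z\le1)\le\frac{8K}{\epsilon^2\tau^2}=\frac{288}{\epsilon^4K}.\qquad∎$$

### E. Proof of Corollary 1

Apply Proposition 2 with $\epsilon=r/(2K)$. Choose $\sigma$ so that every active column lies within $\theta=1/(2\kappa\sqrt K)$ of $W$, and keep all columns within this distance.

Suppose that $K+r$ or more columns are kept, and choose $K+r$ of them including the active ones. Their projections onto $W$ are linearly dependent. Their smallest singular value is thus at most $\theta\sqrt{K+r}<1/\kappa$, a contradiction.

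The kept columns are therefore linearly independent and include the active ones. Solving the linear system on these columns gives $\mathbf X$. ∎
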